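# Length of MIR derivations for the network design arc set with one or two demand values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Atamtürk and Günlük showed that two applications of mixed-integer rounding (MIR) remove every fractional extreme point from the relaxation of the network design arc set with variable upper bounds. We ask how many MIR cuts it takes to derive an arbitrary valid inequality exactly. If all demands are equal, this number is polynomial in the number $n$ of commodities and in the magnitudes of the integer data and coefficients. With two demand values, there are facets that need $2^{\Omega(n)}$ cuts although these magnitudes are $O(n^2)$. Even with two fixed demand values and a fixed facility size, the number of rounds can be linear in $n$. On the same instances, neither effect occurs for any of the four classical restrictions of the set. We also obtain an exponential bound for the single node fixed-charge flow set with three arc capacities.

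## 1 Introduction

For $N=\{1,\dots,n\}$, the *network design arc set with variable upper bounds* is

$$\mathcal P=\Big\{x\in\mathbb R^N_+,\ y\in\mathbb Z_+,\ z\in\{0,1\}^N\ :\ \sum_{i\in N}a_ix_i\le a_0+qy,\quad x\le z\Big\}.$$

The demands $a_i$ and the facility size $q$ are positive integers, and $a_0\in\mathbb Z_+$. Dividing by $q$ gives the form used by Atamtürk and Günlük [1]. As they observe, four well-studied sets are facial restrictions of $\mathcal P$: the splittable flow arc set $\mathcal Q$ ($z=\mathbf 1$), the unsplittable flow arc set $\mathcal R$ ($x=z$), the single node fixed-charge flow set $\mathcal T$ ($y=0$), and the binary knapsack set $\mathcal K$ ($x=z$, $y=0$).

In [1], one or two MIR steps produce inequalities that unify basic families for these four sets and cut off all fractional extreme points of the relaxation of $\mathcal P$. How much rounding do the other facets need, and can $\mathcal P$ need much more than all of its restrictions?

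The answer changes between one and two demand values. Define the *magnitude* $L$ of an inequality with integer coefficients as the largest of $2,n,q,a_0,\dots,a_n$ and the absolute values of its coefficients and constant term.

- If all demands are equal, every valid inequality can be derived with $L^{O(1)}$ cuts (Theorem 5).
- With two demand values and $a_0=0$, a facet of magnitude $O(n^2)$ can need $2^{(n-78)/14}$ cuts. With demands $22$ and $26$ and $q=287$, a facet can need $n/2-28$ rounds (Theorem 9).
- For the four restrictions of these instances, $L^{O(1)}$ cuts suffice, and so does a number of rounds that depends only on $q$ (Remark 10).

The rest of this section recalls the results that we use and the closest earlier work. Section 2 gives two basic tools and treats the restrictions. Sections 3 and 4 treat one and two demand values, respectively.

We write $\operatorname{relax}(\cdot)$ for the continuous relaxation and $v(S)=\sum_{i\in S}v_i$. Inequalities are often written as $t\le0$ with $t$ an affine function.

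### 1.1 Split cuts and derivations

An *integer function* is an affine function of $(y,z)$ with integer coefficients. An inequality is a *split cut* for a polyhedron $K$ if it is valid for $K\cap\{\pi\le0\}$ and $K\cap\{\pi\ge1\}$ for some integer function $\pi$. By convexity, it is enough that some integer function is fractional at all points of $K$ that violate the inequality. Split cuts and MIR cuts are equivalent [13], and we work with the former.

A *derivation* starts from the relaxation and adds cuts one at a time, each a split cut for the current polyhedron, until the target inequality is valid. Its *length* is the number of cuts. The coefficients of the cuts and splits are unrestricted. A *round* adds finitely many split cuts for the same polyhedron. The least number of rounds needed is the *rank* of the inequality [5].

### 1.2 Known descriptions

The relaxation and the residual capacity inequalities, which are split cuts, describe $\operatorname{conv}(\mathcal Q)$ [12], [1, Lemma 1]. Hence every valid inequality for $\mathcal Q$ follows from one round of at most $n+1$ cuts. See [2] for a survey of arc sets.

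Suppose that $a_i=a$ for all $i\in N$, and consider $\mathcal T$ with right-hand side $b=ak+\kappa$, where $k\in\mathbb Z_+$ and $0\le\kappa<a$. Padberg et al. [15] show that its convex hull is given by the relaxation and the flow cover inequalities

$$a\,x(S)\le\kappa\,z(S)+(a-\kappa)k,\qquad\emptyset\ne S\subseteq N.\tag{1}$$

For $\mathcal K$ with a fixed number of distinct weights, Köppe et al. [11] give an extended description with polynomially many variables.

### 1.3 Known lower bounds

Dash [7] proves that split cut derivations can have exponential length, using monotone circuit bounds for systems with many constraints. Linear rank bounds appear in [6, 8]. Gu et al. [10] give knapsack problems that are exponentially hard for branch-and-cut with lifted cover inequalities. We know of no published superpolynomial bound for arbitrary split cuts on a single capacity constraint with polynomially bounded data.

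Cook et al. [5] give a set with two general integer variables that has infinite rank. Basu et al. [4] and Del Pia [9] characterize finite rank by how splits divide the tight integer points. Sections 3 and 4 both build on this viewpoint, and use it to count individual cuts.

## 2 Basic properties of derivations

The first lemma is essentially due to Dash [7]; see also [3].

**Lemma 1** *Suppose that an inequality for $\mathcal P$ or $\mathcal T$ is proved by a branch-and-cut tree with $b$ branchings on the $z$ variables and $\ell$ split cuts. Then it has a derivation of length at most $b+\ell$.*

**Proof** At a node, let $\phi$ be the sum of $z_i$ over the variables fixed to zero and of $1-z_i$ over those fixed to one. Let $K$ be a polyhedron inside the relaxation, and let $g\le0$ hold on $K\cap\{\phi=0\}$. If the coefficient of $y$ in $g$ is nonpositive, then $g\le M\phi$ holds on $K$ for large $M$. Indeed, $K$ has finitely many vertices and can be unbounded only in $y$. For $\mathcal P$, the target and all cuts satisfy this sign condition, and for $\mathcal T$ it is not needed.

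Applying this to both sides of each split turns every local cut $g\le0$ into a global cut $g\le M\phi$. The target $t\le0$ then holds in the form $t\le M\phi$ for every leaf. Finally, $t\le M(\phi+z_i)$ and $t\le M(\phi+1-z_i)$ give the split cut $t\le M\phi$, so each branching costs one cut. ■

Once $z$ is fixed, a single split on $y$ suffices. So every valid inequality for $\mathcal P$ has a derivation of length less than $2^{n+1}$.

Owen and Mehrotra [14] show that simple splits reach the mixed-integer hull in the limit. We need a quantitative statement of this kind.

**Lemma 2** *Let $t\le0$ be a valid inequality of magnitude $L$ for*

*(i) $\mathcal P$ with equal demands, or*

*(ii) $\mathcal R$ or $\mathcal K$ with at most $d$ demand values, where $d$ is fixed.*

*Then $t\le1/2$ has a derivation of length $L^{O(1)}$.*

**Proof** We may assume that the coefficient of $y$ is negative. For $\mathcal K$ it is arbitrary, and for the other sets the bounds otherwise imply $t\le0$. Thus $t\le3L^2-y$ on the relaxation.

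In case (i) let $u=y$. In case (ii) let $u=(y,z(N_1),\dots,z(N_d))$, where the $N_l$ are the classes of equal demand. Let $r$ be the dimension of $u$, and put $Y=6L^2$, $\epsilon=1/(8rY^2)$ and $\rho=L^{-C}$ for a large integer constant $C$. Let $G$ be the grid of mesh $\rho/r$ in $[0,Y]^r$. For $w\in G$, the function

$$\ell_w=t+\epsilon\big(\|u\|^2-\|u-w\|^2\big)$$

is affine, and $\ell_w\le-y/2+2\epsilon rYy\le-y/4$ when $y>Y$.

Suppose that the current polyhedron satisfies

$$t+\epsilon\|u\|^2\le B\quad\text{whenever }y\le Y,\tag{2}$$

with $B>1/2$. Initially this holds for $B=3L^2+1$. For each $w\in G$ we derive

$$\ell_w\le B-\epsilon\rho^2\tag{3}$$

with at most $2n$ cuts. Every point of $[0,Y]^r$ is within distance $\rho/2$ of $G$, so these inequalities lower $B$ in (2) by $3\epsilon\rho^2/4$. After $L^{O(1)}$ repetitions we have $B\le1/2$, which proves the lemma.

A point that violates (3) has $y\le Y$, $\|u-w\|<\rho$ and $t>1/4$. If some coordinate of $w$ is at distance at least $\rho$ from $\mathbb Z$, then (3) is a split cut. Otherwise there is an integer vector $v$ with $\|w-v\|_\infty<\rho$, and violating points satisfy $\|u-v\|_\infty<2\rho$.

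*Case (ii).* Suppose that a violating point exists. Since the data are integers, $v$ satisfies the capacity constraint and the bounds on $u$. Moving the point by at most $2r\rho$ in the $1$-norm gives a point with $u=v$ and $z\in[0,1]^N$. The latter is a convex combination of feasible integer points. Hence the violating point has $t\le2r\rho L<1/4$, a contradiction. So (3) already holds.

*Case (i).* Define the affine function $\theta=q\big(2\rho+(B-\ell_w)/(\epsilon\rho)\big)$. We have $B-\ell_w\ge\epsilon(y-w)^2$ for $y\le Y$, and $B-\ell_w\ge y/4$ for $y>Y$. Therefore the current polyhedron satisfies

$$\theta\ge0,\qquad a\,x(N)\le b+\theta,\qquad\text{where }b=a_0+qv.$$

It follows that (1), with $\theta$ added to its right-hand side, is a split cut for the disjunction $z(S)\le k$ or $z(S)\ge k+1$.

Let $t_v$ be $t$ with $y$ replaced by $v$. By [15], $t_v\le0$ is implied by a nonnegative combination of at most $2n$ inequalities among (1), $a\,x(N)\le b$ and the bounds. If $b\ge1$, all of these except the bounds have slack at least one at $(x,z)=(\mathbf0,\mathbf1)$. Their multipliers therefore sum to at most $-t_v(\mathbf0,\mathbf1)\le2LY$. So at most $2n$ cuts give $t_v\le2LY\theta$. If $b=0$, then $t_v\le Lx(N)\le L\theta$ without any cuts.

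A violating point has $\theta<3q\rho$. If one remained, it would have $t\le6LYq\rho+2L\rho<1/4$, a contradiction. ■

For the pure integer restrictions, one more rounding step gives the exact inequality.

**Proposition 3**

1. *For a fixed number of demand values, every valid inequality of magnitude $L$ for $\mathcal R$ or $\mathcal K$ has a derivation of length $L^{O(1)}$.*
2. *If $a_0=0$, the rank of every valid inequality for $\mathcal R$ is bounded by a function of $q$ alone.*

**Proof** 1. Here $t$ is an integer function, so $t\le1/2$ gives the split cut $t\le0$.

2. We use the classical group reduction. Let $\sigma=qy-\sum_ia_iz_i$. An inequality not implied by the bounds can be written as $\sigma+\sum_iw_i\bar z_i\ge w_0$, with $w_i\ge0$ and $\bar z_i\in\{z_i,1-z_i\}$. Collecting multiples of $q$ gives

$$\sigma=q\bar y-b_0-\sum_ib_i\bar z_i,$$

where $b_0,b_i\in\{0,\dots,q-1\}$ and $\bar y-y$ is an integer function of $z$. The set $\mathcal R$ is given by $\sigma\ge0$, $\bar y\in\mathbb Z$ and $\bar z\in\{0,1\}^N$.

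For each residue $b_i$ shared by at least $q$ variables, keep the $q-1$ variables of least weight $w_i$. Replace the others by their sum, treated as a variable in $\mathbb Z_+$ with the least of their weights. The new inequality implies the old one.

It is also valid for the new system. Given an integer solution, reduce the total of each residue class modulo $q$, place the remainder on the cheapest variables, and adjust $\bar y$ to preserve $\sigma$. This gives a point of $\mathcal R$ without increasing the left-hand side.

For each $q$ only finitely many such systems arise, and each has finite Chvátal rank [17]. Their Chvátal–Gomory cuts are split cuts in the original variables. ■

## 3 Equal demands

In this section $a_i=a$ for all $i\in N$. Consider a valid inequality $t\le0$ for $\mathcal P$ of magnitude $L$, where

$$t=\sum_{i\in N}(\alpha_ix_i-\beta_iz_i)-\gamma y-\delta .$$

If $\alpha_i<0$ we substitute $x_i=0$, and if $\beta_i<0$ we substitute $z_i=1$. This gives a stronger valid inequality of magnitude $L^{O(1)}$. If $\gamma=0$, the bounds imply the inequality. So we assume that $\alpha,\beta\ge\mathbf0$ and $\gamma\ge1$.

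Number the commodities so that $\beta_i>0$ exactly for $i\le p$, and $\alpha_1\ge\dots\ge\alpha_p$. Branch on $z_p,z_{p-1},\dots,z_1$, stopping when a variable equals one. The leaves are the following faces of $\operatorname{relax}(\mathcal P)$:

$$F_0=\{z_1=\dots=z_p=0\},\qquad F_j=\{z_j=1,\ z_{j+1}=\dots=z_p=0\},\quad1\le j\le p.$$

Fix $j\ge1$, and let $k=z_1+\dots+z_{j-1}$ and $u=(k,y)$. Let $\Pi(k)$ be the sum of the $k$ largest numbers $\alpha_i-\beta_i$ with $i<j$, interpolated linearly for fractional $k$. Define

$$\Psi(e)=\max\Big\{\alpha_j\omega+\sum_{i>p}\alpha_ix_i\ :\ a\Big(\omega+\sum_{i>p}x_i\Big)\le e,\ \ \omega\le1,\ \ 0\le x_i\le1\Big\},\tag{4}$$

$$V(u)=\Pi(k)+\Psi(a_0+qy-ak)-\beta_j-\gamma y-\delta .$$

The function $V$ is concave and piecewise linear. Let $X$ be the finite set of values of $u$ at the points of $\mathcal P\cap F_j$ with $t=0$. A *face* of $X$ is its intersection with a face of $\operatorname{conv}(X)$, including $X$ itself.

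**Lemma 4**

1. *$t\le V(u)$ on $F_j$.*
2. *$V=0$ at every integer point of $\operatorname{conv}(X)$.*
3. *For every face $X'$ of $X$, either $V\le0$ on $\operatorname{conv}(X')$, or $\pi(X')=\{0,1\}$ for an affine function $\pi(u)$ with integer coefficients.*

**Proof** 1. For a point of $F_j$ let $\omega=x_j-\sum_{i<j}(z_i-x_i)$. Then $\omega$ and $(x_i)_{i>p}$ are feasible in (4) for $e=a_0+qy-ak$. Since $\alpha_i\ge\alpha_j$ for $i<j$,

$$t\ \le\ \Pi(k)+\alpha_j\omega+\sum_{i>p}\alpha_ix_i-\beta_j-\gamma y-\delta\ \le\ V(u).\tag{5}$$

2. A point of $\mathcal P\cap F_j$ with $t=0$ has $\omega>0$. Otherwise we could move all the flow of $j$ to the commodities $i<j$ with $z_i=1$ and set $z_j=0$. This would give a point of $\mathcal P$ with $t\ge\beta_j>0$.

Let $u$ be an integer point of $\operatorname{conv}(X)$. Averaging tight points gives a solution of (4) at $u$ with $\omega>0$ for which the middle term of (5) is nonnegative.

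On the other hand, every solution of (4) at $u$ with $\omega\ge0$ yields a point of $\mathcal P$ at which $t$ equals that middle term: route the best $k$ commodities $i<j$ in full and set $x_j=\omega$. So the middle term is nonpositive for all such solutions. The averaged solution is therefore a local, hence global, optimum of (4), and $V(u)=0$.

3. Suppose that $V$ is positive somewhere on $\operatorname{conv}(X')$. By part 2 and concavity, it is positive on the whole relative interior, which therefore contains no integer point. If $\operatorname{conv}(X')$ is a segment, it is primitive, and $\pi$ exists.

A lattice polygon without interior integer points either has lattice width one or is unimodularly equivalent to the triangle with vertices $(0,0),(2,0),(0,2)$ [16]. It remains to exclude this triangle. There $V$ vanishes at the vertices and edge midpoints, and hence on all three edges.

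In the coordinates $k$ and $e=a_0+qy-ak$, the function $V$ is the sum of a piecewise linear function of $k$ and one of $e$. The bounding box of the triangle in these coordinates has four sides, so one of the three vertices is a corner of the box. Near that corner and inside the box, $V$ is affine. It vanishes on two edges, so it vanishes at nearby interior points of the triangle. This is a contradiction. ■

**Theorem 5** *If all demands are equal, every valid inequality of magnitude $L$ for $\mathcal P$ has a derivation of length $L^{O(1)}$.*

**Proof** By Lemma 1 it suffices to treat each leaf. On $F_0$ the function $t$ depends only on $(x,y)$. Thus violating points have $y\notin\mathbb Z$, and one cut suffices.

Now work on $F_j$ with $j\ge1$. Call a derivation *short* if its length is $L^{O(1)}$. Call an affine function of $u$ *small* if its coefficients have numerators and denominators bounded by $L^{O(1)}$. A face $X'$ of $X$ is *settled* if $t\le f$ has a short derivation for some small $f$ with $f\le0$ on $X'$.

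Lemma 2 applies on $F_j$. Indeed, an inequality of magnitude $L^{O(1)}$ that is valid for $\mathcal P\cap F_j$ becomes valid for $\mathcal P$ when it is relaxed by a polynomially bounded multiple of $1-z_j+\sum_{j<i\le p}z_i$.

*Claim. Let $X'$ be settled. Let $g$ be a small function with integer coefficients that is zero on $X'$ and positive on $X\setminus X'$. Then $Mt\le g$ has a short derivation for every sufficiently large integer $M=L^{O(1)}$.*

For fixed integer $(y,z)$, the maximum of $t$ over $x$ is a multiple of $1/a$. So points of $\mathcal P\cap F_j$ with $u\notin X$ satisfy $t\le-1/a$, as well as $t\le3L^2-y$. Put $t'=Mt-g$. For $M$ as stated, $t'\le0$ holds on $\mathcal P\cap F_j$, and $t'\le-(1+y)/L^{O(1)}$ at those of its points with $u\notin X'$.

Derive $t\le f$ as in the definition of settled. Let $\pi$ be a small positive multiple of $Mf-g$ with integer coefficients. Then $\pi\le0$ on $X'$, so $M't'+\pi\le0$ is valid for $\mathcal P\cap F_j$ for some positive integer $M'=L^{O(1)}$. Lemma 2 gives a short derivation of

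$$M't'+\pi\le1/2 .$$

If $\pi\ge1$, this implies $t'\le0$. If $\pi\le0$, then $t'\le Mf-g\le0$. Hence $t'\le0$ is a split cut, which proves the claim.

We next show by induction on dimension that every face $X'$ is settled. The empty face is settled by $f=3L^2$. For the others we use the two alternatives of Lemma 4(3).

Suppose that $V\le0$ on $\operatorname{conv}(X')$. The function $V$ is a minimum of small functions, and maximizing it over $\operatorname{conv}(X')$ is a linear program in three variables. A basic optimal dual solution gives a convex combination $f$ of these functions with $f\le0$ on $X'$. By Cramer's rule $f$ is small, and $t\le V\le f$ holds on $F_j$ without cuts.

Suppose instead that $\pi(X')=\{0,1\}$. We can take $\pi$ small, since the points of $X$ have polynomially bounded coordinates. The sets $X'\cap\{\pi=0\}$ and $X'\cap\{\pi=1\}$ are faces of lower dimension, so they are settled. Choose a small $g$ with integer coefficients that vanishes on $X'$ and is large enough on $X\setminus X'$ to make $g+\pi$ and $g+1-\pi$ positive there. The claim gives short derivations of

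$$Mt\le g+\pi\qquad\text{and}\qquad Mt\le g+1-\pi .$$

Splitting on $\pi$ yields $Mt\le g$, so $X'$ is settled.

Finally, the claim with $X'=X$ and $g=0$ gives $t\le0$. The induction has depth at most two, so all exponents are absolute constants. ■

## 4 Two demand values

Let $m\ge6$ and $h\ge0$ be integers. Set $a_0=0$ and $q=8m^2-1$. Let $N$ consist of two classes $N_1$ and $N_2$, each with $qh+7m-3$ commodities, whose demands are $4m-2$ and $4m+2$, respectively. We study the inequality

$$\sum_{i\in N}a_i(2x_i-z_i)\ \le\ (q-1)y+8mh+4.\tag{6}$$

Define $\zeta,\xi_1,\xi_2$ by

$$\begin{aligned}z(N_1)&=qh+m\zeta+(2m+1)\xi_1,\\ z(N_2)&=qh+m\zeta+(2m-1)\xi_2,\\ y&=8mh+\zeta+\xi_1+\xi_2.\end{aligned}\tag{7}$$

This system has determinant $-1$, so $\zeta,\xi_1,\xi_2$ are integer functions. We call $(\zeta,\xi_1,\xi_2)$ the *type* of a point. Substitution gives $\sum_ia_iz_i-qy=\zeta-\xi_1-\xi_2$. With $s=\sum_ia_i(z_i-x_i)\ge0$, the capacity constraint and (6) become, respectively,

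$$\zeta-s\le\xi_1+\xi_2\qquad\text{and}\qquad t:=\zeta-s-2\le0.\tag{8}$$

We use the five types below, each with $s=\max\{0,\zeta-\xi_1-\xi_2\}$. They satisfy the capacity constraint and have $t=0$.

| type | $z(N_1)-qh$ | $z(N_2)-qh$ | $s$ | unused capacity |
|---|---|---|---|---|
| $(2,1,1)$ | $4m+1$ | $4m-1$ | 0 | 0 |
| $(4,1,1)$ | $6m+1$ | $6m-1$ | 2 | 0 |
| $(2,2,2)$ | $6m+2$ | $6m-2$ | 0 | 2 |
| $(2,0,2)$ | $2m$ | $6m-2$ | 0 | 0 |
| $(2,2,0)$ | $6m+2$ | $2m$ | 0 | 0 |

Their key property is the following:

$$(2,0,0),\ (0,2,0)\ \text{and}\ (0,0,2)\ \text{are differences of listed types.}\tag{9}$$

**Proposition 6** *Inequality (6) defines a facet of $\operatorname{conv}(\mathcal P)$.*

**Proof** By (8), a point of $\mathcal P$ with $t>0$ has $\zeta\ge3$ and $\xi_1+\xi_2\ge3$. Then $\xi_l\ge2$ for some $l$, and $z(N_l)\ge qh+7m-2>|N_l|$. This is impossible, so (6) is valid.

Consider an affine function that vanishes at all tight points. In type $(4,1,1)$, the shortfall $s=2$ can be placed on any commodity with $z_i=1$. Hence the coefficients of the $x_i$ are proportional to the $a_i$, and subtracting a multiple of $t$ leaves a function of $(y,z)$. Exchanging two commodities within a class shows that this function depends only on the type. By (9) it is zero. ■

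For example, $m=6$ and $h=0$ give $39$ commodities of demand $22$, $39$ of demand $26$, and $q=287$. The facet is $\sum_ia_i(2x_i-z_i)\le286y+4$.

### 4.1 Splits on the tight points

An *assignment* $\tau$ fixes some of $z_2,\dots,z_n$ to binary values. The others among $z_2,\dots,z_n$ are *free*. It is *admissible* if it fixes at most $qh+2m-2$ ones and at most $m-6$ zeros.

Let $A$ be the affine space given by $z_1=1$ and $x_i=z_i$ for $i\ge2$. Let $X_\tau$ be the finite set of points of $\mathcal P\cap A$ that agree with $\tau$, have a listed type, and satisfy $t=0$.

Suppose that $\tau$ is admissible. By the table, every listed type occurs in $X_\tau$, with at least one free one and one free zero in each class. For type $(2,1,1)$ there are at least two of each.

**Lemma 7** *Let $\tau$ be admissible.*

1. *An affine function of $(y,z_2,\dots,z_n)$ that vanishes on $X_\tau$ involves only variables fixed by $\tau$.*
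2. *An integer function $\pi$ with $\pi(X_\tau)=\{0,1\}$ agrees on $X_\tau$ with $z_i$ or $1-z_i$ for some free variable $z_i$.*

**Proof** 1. Exchanges show that the free variables of a class have equal coefficients. By (7) and (9), these coefficients and that of $y$ are zero.

2. Let $c_1\ge\dots\ge c_r$ be the coefficients in $\pi$ of the free variables of one class. Within type $(2,1,1)$, their contribution to $\pi$ varies by at least $(c_1-c_r)+(c_2-c_{r-1})$. The classes vary independently, and the total variation is at most one. So the free coefficients are constant within each class, with at most one exception overall, which is off by one. On $X_\tau$ we therefore have

$$\pi=\pi'(\zeta,\xi_1,\xi_2)+cz_i,$$

where $z_i$ is free, $c\in\{0,1,-1\}$, and $\pi'$ is affine with integer coefficients.

Each listed type occurs with $z_i=0$, so $\pi'$ varies by at most one over these types. By (9), $\pi'$ is constant. Since $\pi(X_\tau)=\{0,1\}$, the statement follows. ■

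A valid inequality $g\le0$ *blocks* $\tau$ if $g$ vanishes on $X_\tau$ and has a positive coefficient on $x_1$. Let $e$ be the unit vector of $x_1$. We use two observations.

(a) No constraint of $\operatorname{relax}(\mathcal P)$ blocks an admissible assignment. The only candidates are $x_1\le z_1$, which is slack in type $(4,1,1)$, and the capacity constraint, which is slack in type $(2,2,2)$.

(b) Let $K\supseteq\mathcal P$ be given by finitely many inequalities, none of which blocks $\tau$. If $v$ is in the relative interior of $\operatorname{conv}(X_\tau)$, then $v+\epsilon e\in K$ for small $\epsilon>0$. This is because a valid inequality that is tight at $v$ is tight on all of $X_\tau$.

Since $t(v+\epsilon e)>0$, every derivation of (6) contains a cut that blocks the empty assignment.

**Lemma 8** *Let $\tau$ be admissible, and let $K\supseteq\mathcal P$ be given by finitely many inequalities, none of which blocks $\tau$. Suppose that a split cut for $K$ blocks $\tau$. Then there is a free variable $z_i$ such that each of the two extensions of $\tau$ to $z_i$ is blocked by an inequality of $K$.*

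**Proof** Let $g\le0$ be the cut and $\pi$ its integer function. For every $v$ in the relative interior of $\operatorname{conv}(X_\tau)$, observation (b) gives a point $v+\epsilon e\in K$ that violates the cut. As $\pi$ does not involve $x_1$, we get $0<\pi(v)<1$. Hence $\pi(X_\tau)=\{0,1\}$. By Lemma 7, $\pi$ agrees on $X_\tau$ with $z_i$ or $1-z_i$ for a free $z_i$.

Let $\tau'$ be either extension of $\tau$ to $z_i$, and let $v'$ be the barycenter of $X_{\tau'}$. Then $g(v')=0$ and $\pi(v')\in\{0,1\}$. If no inequality of $K$ blocked $\tau'$, then $v'+\epsilon e$ would lie in $K$, satisfy the disjunction and violate the cut. This is impossible. ■

### 4.2 Length and rank

Lemma 8 shows that a split cut acts on assignments like a resolution step. We finish with a counting argument of the kind familiar from resolution lower bounds.

**Theorem 9** *Every derivation of (6) has length at least $2^{m-6}$, and (6) has rank at least $qh+2m-1$. In particular:*

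1. *For $h=0$, we have $n=14m-6$, the magnitude of (6) is $O(n^2)$, and the length is at least $2^{(n-78)/14}$.*
2. *For $m=6$, the demands are $22$ and $26$, $q=287$, $n=574h+78$, and the rank is at least $n/2-28$.*

**Proof** *Length.* Call an assignment *narrow* if it fixes at most $m-6$ variables. Narrow assignments are admissible.

Suppose that $g\le0$ blocks a narrow assignment $\tau$. On $A$ we can write uniquely $g=\lambda t+g'(y,z_2,\dots,z_n)$, and $\lambda>0$. By Lemma 7(1),

$$g'=\sum_{i\text{ fixed by }\tau}c_i(z_i-\tau_i).$$

Flipping one value of $\tau$ gives another narrow assignment, at whose points $t=0$ and $g\le0$. Hence $c_i>0$ implies $\tau_i=1$, and $c_i<0$ implies $\tau_i=0$.

Let $\tau(g)$ fix $z_i=1$ when $c_i>0$ and $z_i=0$ when $c_i<0$. This assignment depends only on $g$. It is contained in $\tau$, and $g$ blocks it.

Now fix a derivation and a binary vector $\bar z=(\bar z_2,\dots,\bar z_n)$. Let $g\le0$ be the first cut that blocks a narrow assignment agreeing with $\bar z$. Such a cut exists because some cut blocks the empty assignment. Then $\tau(g)$ agrees with $\bar z$. By (a) and the choice of $g$, no earlier inequality blocks $\tau(g)$.

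Suppose that $\tau(g)$ fixes fewer than $m-6$ variables. By Lemma 8, an earlier inequality blocks a narrow extension of $\tau(g)$ that agrees with $\bar z$. This contradicts (a) or the choice of $g$. So $\tau(g)$ fixes exactly $m-6$ variables.

Thus every $\bar z$ agrees with such an assignment $\tau(g)$. Each one agrees with a fraction $2^{-(m-6)}$ of all binary vectors, so there are at least $2^{m-6}$ cuts.

*Rank.* Let $W=qh+2m-2$. We claim that after $r\le W$ rounds, no inequality blocks an assignment that fixes at most $W-r$ ones and no zeros. For $r=0$ this is (a). The inductive step is Lemma 8 with the extension $z_i=1$. So the empty assignment is not blocked after $W$ rounds, and the rank exceeds $W$. ■

**Remark 10** *None of the four restrictions of these instances is hard in either sense. Since $a_0=0$, the relaxations of $\mathcal T$ and $\mathcal K$ are already their convex hulls. For $\mathcal Q$, one round of at most $n+1$ cuts derives any valid inequality. For $\mathcal R$, Proposition 3 bounds the length by $L^{O(1)}$ and the rank by a function of $q$.*

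A third class of arcs can play the role of $y$.

**Corollary 11** *For every $m\ge6$ there is a single node fixed-charge flow set with $21m-9$ arcs and three distinct arc capacities that has a valid inequality of magnitude $O(m^3)$ with the following property. Every branch-and-cut proof of it that uses split cuts and branches on variables has at least $2^{m-6}$ cuts and branchings in total.*

**Proof** Take $h=0$ and add a class $N_3$ of $7m-3$ arcs of capacity $q$. Let $a_0=4mq$, read $y$ in (7) as $4m-z(N_3)$, and take the sum defining $s$ over all three classes. The capacity constraint again has the form in (8). The inequality $t\le0$ is valid, since its proof did not use $y\ge0$.

The listed types have $z(N_3)\in\{4m-4,4m-6\}$. So every admissible assignment leaves at least two free ones and two free zeros in $N_3$. The proofs of Lemmas 7 and 8 and of the length bound now apply with three classes in place of two classes and $y$. Lemma 1 extends the bound to branch-and-cut. ■

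**Remark 12** *The validity proof in Proposition 6 amounts to three branchings, on $\zeta$, $\xi_1$ and $\xi_2$. On the mixed 0–1 set of Corollary 11, three branchings on general splits therefore replace exponentially many split cuts. So Lemma 1 does not extend to such branchings.*

## 5 Concluding remarks

With equal demands, branching on single variables reduces a derivation to a problem on a planar lattice, where separability excludes the only obstruction. A second demand value makes room for tight points of lattice width two. On these points only splits on single binary variables make progress, and the worst-case length becomes $2^{\Theta(n)}$.

The lower bounds concern exact derivations and do not rule out fast approximation. The upper bound of Theorem 5 is polynomial in the magnitude $L$, and we do not know whether a bound polynomial in $n$ and $\log L$ holds. For $\mathcal T$, one capacity value needs one round and three can need exponentially many cuts. Our arguments do not decide the case of two.
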